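# The Dimension-Free Complexity of Nearly Symmetric Variational Inequalities and Weakly Coupled Saddle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case cost of smooth strongly convex–strongly concave saddle problems with weak coupling. Let $L$ bound the smoothness in each variable, let $\ell\in(0,L]$ bound the coupling, and let $\mu_x\le\mu_y\le L/80$ be the two moduli. When the dimension is unrestricted, reducing the distance to the solution by a factor $\epsilon\le 1/8$ takes
$$\Theta\Big(\big(\sqrt{L/\mu_x}+\sqrt{L\ell/(\mu_x\mu_y)}\big)\ln(1/\epsilon)\Big)$$
evaluations. Thus the upper bound of Wang and Li is optimal once its extra logarithms are removed, and the lower bound of Zhang, Hong and Zhang cannot be attained for general nonlinear couplings. Our lower bound holds for randomized methods that receive derivatives of all orders, with no bounds imposed on higher derivatives. Our upper bound uses only values of the associated monotone mapping. We obtain matching bounds also for monotone variational inequalities with nearly symmetric Jacobian, in the strongly monotone case and on bounded feasible sets.

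**Keywords:** monotone variational inequalities, saddle problems, derivative-free methods, oracle complexity, gap function

## 1. Introduction

Let $X\subseteq\Re^n$ be nonempty, closed and convex, and let $F:\Re^n\to\Re^n$ be monotone. The variational inequality (VI) asks for a point $z^*\in X$ with
$$F(z^*)^T(z-z^*)\ge0\qquad\forall z\in X .$$
If the Jacobian $\nabla F$ is symmetric, this is a convex minimization problem. Otherwise one may replace the missing objective by a merit function, such as the gap function [2]
$$g(z):=\max_{z'\in X}F(z)^T(z-z'),$$
the regularized gap function [7], or the D-gap function [19, 25].

Solodov and Tseng [21] gave two D-gap methods for monotone problems with $X$ bounded. The first is *derivative-free*, meaning that it uses only values of $F$ and projections onto $X$. The second uses $\nabla F$. Their test problems include symmetric and skew-symmetric linear complementarity problems, and they found the derivative-free method slow on the larger ones. This raises two questions. How does the cost of a monotone VI depend on the asymmetry of its Jacobian? Can access to the Jacobian lower that cost?

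Let $\mathcal V(\mu,L,\ell)$ be the class of $L$-Lipschitz mappings that are strongly monotone with modulus $\mu\ge0$ and satisfy
$$\|\nabla F(z)-\nabla F(z)^T\|\le2\ell\quad\text{for almost all }z .$$
Suppose $F$ is supplied as the sum of an $L$-Lipschitz gradient of a convex function and an $\ell$-Lipschitz monotone mapping, with separate access to each. Then acceleration is possible [6], and in the strongly monotone case of order
$$\big(\sqrt{L/\mu}+\ell/\mu\big)\ln(1/\epsilon)\tag{1}$$
iterations suffice [13]. For affine $F$, products with the transposed Jacobian provide such a splitting. One might therefore hope that derivatives give (1) in general. Without a splitting, Azizian et al. [4] obtained local rates and affine lower bounds in terms of the shape of the spectrum.

The main special case is the saddle problem $\min_x\max_y f(x,y)$, for which $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. Let $\mathcal S(\mu_x,\mu_y,L,\ell)$ be the class of differentiable $f$ such that

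- $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$;
- $\nabla_xf$ is $L$-Lipschitz in $x$ and $\ell$-Lipschitz in $y$;
- $\nabla_yf$ is $L$-Lipschitz in $y$ and $\ell$-Lipschitz in $x$.

Unequal smoothness constants $L_x,L_y$ reduce to $L=\sqrt{L_xL_y}$ by rescaling the variables, and we may assume $\mu_x\le\mu_y$. The skew part of $\nabla F$ consists of the mixed second derivatives of $f$, so $F\in\mathcal V(\mu_x,L+\ell,\ell)$.

For this class, Zhang, Hong and Zhang [26] (see also [8]) proved a first-order lower bound of order
$$\big(\sqrt{L/\mu_x}+\ell/\sqrt{\mu_x\mu_y}\big)\ln(1/\epsilon).\tag{2}$$
It is attained when $\ell\ge L$ ([10], improving [15]) and when the coupling is bilinear [9, 11, 22]. For general $f$ and $\ell\le L$, Wang and Li [23] obtained the upper bound $T\ln(1/\epsilon)$ up to further logarithmic factors, where
$$T:=\sqrt{L/\mu_x}+\sqrt{L\ell/(\mu_x\mu_y)} .\tag{3}$$
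They came within a subpolynomial factor of (2) for quadratic $f$. To our knowledge, the gap between (2) and (3) for general $f$ has remained open. It is polynomial: if $\mu_x=\mu_y=1$ and $\ell=\sqrt L$, the two factors are of order $L^{1/2}$ and $L^{3/4}$.

We show that (3) is the correct one. Our main result, Theorem 1, is a lower bound of order $T\ln(1/\epsilon)$ for $0<\ell\le L$, $\mu_y\le L/80$ and $\epsilon\le1/8$. It allows randomization and derivatives of all orders. Theorem 3 attains this bound with a derivative-free method and no extra logarithms.

Theorems 1 and 2 similarly show that the complexity of $\mathcal V(\mu,L,\ell)$, for $0<\ell\le L$ and $0<\mu\le L/160$, is of order $(\sqrt{L/\mu}+\sqrt{L\ell}/\mu)\ln(1/\epsilon)$, with or without derivatives. Theorem 4 gives the corresponding result in the setting of [21], where $F$ is only monotone and $X$ is bounded.

In our lower bounds, a *call* at any point $z$ returns $f(z)$ and all derivatives of $f$ that exist there. A *method* is any measurable, possibly randomized, rule for choosing calls and an output. It knows $X$ and the class parameters, and its other computations are free. One call thus yields the value and gradient of any D-gap function, as well as a Newton or Gauss–Newton direction. The dimension is unrestricted, and no Lipschitz constant for $\nabla F$ is prescribed. Our results therefore do not conflict with the good performance of Newton-type methods on small or very smooth problems.

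Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the vector of ones, and $t_\pm:=\max\{\pm t,0\}$. We write $\mathrm{Proj}_X$ for the projection onto $X$ and $N_X$ for its normal cone. The map $\Pi_k$ sets to zero all coordinates of index greater than $k$, and $\Pi_k(x,y):=(\Pi_kx,\Pi_ky)$.

## 2. A complementarity problem with one-sided coupling

In view of [23], the hard function cannot be quadratic. Its essential nonlinear ingredient is
$$\chi(p,q):=(q-p)\max\{p,q\}=\tfrac12(q^2-p^2)-\tfrac12(p-q)|p-q| .$$
This function is continuously differentiable, with
$$\chi_p=-p-|p-q|\le-q,\qquad \chi_q=q+|p-q|\ge p .\tag{4}$$
Its gradient is $(1+\sqrt2)$-Lipschitz. Moreover, $\chi+p^2$ is convex in $p$, and $\chi-q^2$ is concave in $q$.

No quadratic form satisfies both inequalities in (4), even for $p,q\ge0$, since its coefficient of $pq$ would have to be both at most $-1$ and at least $1$. The switch between two quadratics is modelled on flux limiters for conservation laws.

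Fix an integer $m\ge2$ and $\beta\in(0,1]$. Extend $u,v\in\Re^{m-1}$ by the fixed end values
$$u_0=1,\quad v_0=\beta,\quad u_m=v_m=0 .$$
Put $p_i:=u_i-u_{i+1}$, $q_i:=v_i-v_{i+1}$ and
$$\psi(u,v):=\sum_{i=0}^{m-1}\big(u_iv_{i+1}-u_{i+1}v_i+\chi(p_i,q_i)\big).$$
Then
$$\begin{aligned}
\partial\psi/\partial u_i&=v_{i+1}-v_{i-1}+\chi_p(p_i,q_i)-\chi_p(p_{i-1},q_{i-1}),\\
\partial\psi/\partial v_i&=u_{i-1}-u_{i+1}+\chi_q(p_i,q_i)-\chi_q(p_{i-1},q_{i-1}).
\end{aligned}\tag{5}$$
The mapping $\Phi:=(\nabla_u\psi,-\nabla_v\psi)$ has Lipschitz constant at most $2+4(1+\sqrt2)<12$.

For $a,b\in\Re^{m-1}$ define the Moreau-type envelope
$$E(a,b):=\min_{u\ge0}\max_{v\ge0}\Psi(u,v;a,b),\qquad \Psi:=\psi(u,v)+12\|u-a\|^2-12\|v-b\|^2 .$$
The function $\Psi$ is strongly convex in $u$ and strongly concave in $v$, so the minimum and maximum may be interchanged. With $c=(a,b)$, its saddle point $w=(u,v)$ is the unique solution of the complementarity problem
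$$w\ge0,\qquad \Phi(w)+24(w-c)\ge0,\qquad w^T\big(\Phi(w)+24(w-c)\big)=0 .\tag{6}$$

**Lemma 1.**

*(a) $E$ is differentiable, $\nabla E(a,b)=24(a-u,\;v-b)$, and $\nabla E$ is $72$-Lipschitz.*

*(b) Let $i_0\ge0$, and suppose $a_i\le0$ and $b_i\le0$ for all $i>i_0$. Then $E(a,b)-12\|a\|^2+12\|b\|^2$ does not change when these coordinates are replaced by zero.*

**Proof:** (a) The mapping in (6) is strongly monotone with modulus $12$. Hence the solutions for $c$ and $c'$ satisfy $\|w-w'\|\le2\|c-c'\|$. The saddle point inequalities give
$$\Psi(u',v;c')-\Psi(u',v;c)\le E(c')-E(c)\le\Psi(u,v';c')-\Psi(u,v';c).$$
Both outer expressions equal $24(a-u,\,v-b)^T(c'-c)+O(\|c'-c\|^2)$. This proves the formula, and the Lipschitz constant is at most $24(1+2)$.

(b) Set $u_i=v_i=0$ for $i>i_0$, and solve the part of (6) with indices $i\le i_0$ for the remaining variables. The result does not depend on $a_i,b_i$ for $i>i_0$. We claim that it solves all of (6).

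For $i>i_0+1$, both components of $\Phi$ vanish. For $i=i_0+1$, put $p=u_{i_0}$ and $q=v_{i_0}$. By (5), the two components are
$$-q-\chi_p(p,q)\qquad\text{and}\qquad -p+\chi_q(p,q),$$
which are nonnegative by (4). Since $-a_i,-b_i\ge0$ for $i>i_0$, the claim follows. Finally,
$$E(a,b)-12\|a\|^2+12\|b\|^2=\psi(u,v)+12\|u\|^2-12\|v\|^2-24u^Ta+24v^Tb ,$$
and the right-hand side does not involve $a_i,b_i$ for $i>i_0$. □

## 3. One-sided chains

We call a function $f_0$ on $\Re^J\times\Re^J$ a *one-sided chain with constant $\Lambda$* if $h:=f_0-\Lambda(\|x\|^2-\|y\|^2)$ satisfies, for $k=1,\dots,J$,
$$h(z)=h(\Pi_kz)\quad\text{whenever }x_j\le0\text{ and }y_j\le0\text{ for all }j\ge k .\tag{7}$$
Section 4 shows that, after a small shift and a random rotation, such a function discloses at most one new index per call.

By Lemma 1(b), $E$ discloses no new index at all, but its construction does not make it convex–concave. We repair this by joining neighbouring variables of $E$ through $N$ quadratic difference terms in series. A method then needs $N$ calls to pass from one variable of $E$ to the next, while the decay of the solution is still governed by $E$. Quadratic chains are classical [17, 18], and they were inserted between the links of another chain in [14, 27] for nonconvex problems.

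Fix an integer $N\ge1$ and numbers $0<\mu_x\le\mu_y\le1/8$. Put
$$\beta:=\sqrt{\mu_x/\mu_y},\qquad \delta:=2\sqrt{\mu_x\mu_y},\qquad r:=1-\delta,$$
$$A_x:=1-\frac{\delta(\beta-\delta)}{12r},\qquad A_y:=\beta-\frac{\delta}{12},$$
$$\nu_x:=\frac{6\delta^2}{r}+\frac{2\delta(\beta-\delta)}{rA_x},\qquad \nu_y:=\frac{6\delta^2}{r}+\frac{2\delta}{A_y}.$$
We have $\delta\le\beta/4\le1/4$ and $\beta-\delta\le r$. Hence $A_x$ and $A_y/\beta$ lie in $[47/48,1]$, and
$$4\mu_x=2\delta\beta\le\nu_x\le2,\qquad 4\mu_y=2\delta/\beta\le\nu_y\le2 .\tag{8}$$

Let $J:=mN-1$. For $x\in\Re^J$ put $a_i:=x_{iN}$, $1\le i<m$, and
$$s_0:=A_x,\qquad s_{J+1}:=0,\qquad s_j:=\begin{cases}x_j&\text{if }N\mid j,\\ \sqrt N\,x_j&\text{otherwise,}\end{cases}\quad 1\le j\le J.$$
Define
$$S(x):=N\sum_{j=0}^J(s_j-s_{j+1})^2,$$
$$G_x(x):=3S(x)+\frac{\nu_x}{2}\|a\|^2+3N\sum_{j=0}^J(s_j+s_{j+1})_-^2+\sum_{j=1}^J\kappa_j(x_j)_-^2 .$$
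Here $\kappa_j:=25N^2-12N-12-\nu_x/2$ if $N\mid j$, and $\kappa_j:=13N^2$ otherwise. In both cases $0\le\kappa_j\le25N^2$.

Define $G_y(y)$ in the same way, with $b_i:=y_{iN}$, $A_y$, $\nu_y$ in place of $a_i$, $A_x$, $\nu_x$. The function we need is
$$f_0(x,y):=G_x(x)+E(a,b)-G_y(y).\tag{9}$$

**Lemma 2.** *The function (9) belongs to $\mathcal S(\nu_x/3,\nu_y/3,172N^2,72)$ and is a one-sided chain with constant $25N^2$.*

**Proof:** Let $S_0$ be the quadratic form obtained from $S$ by setting $s_0=0$, and put $a_0=a_m=0$. The Cauchy–Schwarz inequality gives
$$(s_j-a_i)^2\le N\sum_{t=iN}^{(i+1)N-1}(s_t-s_{t+1})^2\qquad\text{for }iN\le j\le(i+1)N .$$
Taking $j=(i+1)N$ gives the first inequality below. Using $x_j^2\le(2a_i^2+2(s_j-a_i)^2)/N$ for the intermediate indices gives the second:
$$\sum_{i=0}^{m-1}(a_i-a_{i+1})^2\le S_0(x),\qquad \|x\|^2\le3\|a\|^2+2S_0(x).\tag{10}$$

We first show that $E(a,b)+2S(x)$ is convex in $x$. Write
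$$\Psi+2S(x)=\Big[\psi(u,v)+\sum_ip_i^2\Big]+\Big[12\|u-a\|^2+2S(x)-\sum_ip_i^2\Big]-12\|v-b\|^2 .$$
The first bracket is convex in $u$. The second is a quadratic function of $(u,x)$, whose homogeneous part is obtained by setting the end values to zero. That part is nonnegative, because with zero end values (10) gives
$$\sum_i(u_i-u_{i+1})^2\le2\sum_i(a_i-a_{i+1})^2+8\|u-a\|^2\le2S_0(x)+8\|u-a\|^2 .$$
Thus $\Psi+2S$ is jointly convex in $(u,x)$. Maximizing over $v\ge0$ and then minimizing over $u\ge0$ preserves convexity, as required.

By (8) and (10), $S_0(x)+\frac{\nu_x}2\|a\|^2\ge\frac{\nu_x}{6}\|x\|^2$. The remaining terms of $G_x$ are convex. Hence $f_0$ is strongly convex in $x$ with modulus $\nu_x/3$. The argument for $y$ is the same, using the concavity of $\psi-\sum q_i^2$ in $v$ and the max–min form of $E$.

The gradients of the four terms of $G_x$ have Lipschitz constants at most $24N^2$, $2$, $24N^2$ and $50N^2$. The same holds for $G_y$. Only $E$ couples $x$ and $y$, so Lemma 1(a) gives the stated constants.

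Finally, the identities $(s-t)^2+(s+t)_-^2=2s^2+2t^2-(s+t)_+^2$ and $t_-^2=t^2-t_+^2$ yield
$$G_x(x)+12\|a\|^2-25N^2\|x\|^2=6NA_x^2-3N\sum_{j=0}^J(s_j+s_{j+1})_+^2-\sum_{j=1}^J\kappa_j(x_j)_+^2 .$$
If $x_j\le0$ for all $j\ge k$, the summands with $j\ge k$ vanish at both $x$ and $\Pi_kx$. The other summands involve only $x_1,\dots,x_k$. The same is true for $y$. Together with Lemma 1(b) for $i_0=\lfloor k/N\rfloor$, this proves (7). □

The next lemma shows that the solution decays by only a factor $r$ over $N$ indices.

**Lemma 3.** *Let $\bar z$ be the saddle point of (9). For each fixed $k\ge1$,*
$$\liminf_{m\to\infty}\frac{\|\bar z-\Pi_k\bar z\|}{\|\bar z\|}\ge\frac12e^{-2\delta k/N}.\tag{11}$$

**Proof:** Define an infinite sequence $z^\infty=(x^\infty,y^\infty)$ as follows. For $x^\infty$, take $s_{iN}=A_xr^i$ for $i\ge0$ and interpolate $s_j$ linearly in between. Define $y^\infty$ likewise with $A_y$. All entries are positive, and $z^\infty_{j+N}=rz^\infty_j$.

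We evaluate $\nabla f_0$ at the first $J$ entries of $z^\infty$. The constants in $O(\cdot)$ below do not depend on $m$.

Take $u_i=r^i$ and $v_i=\beta r^i$, and disregard for the moment that the right end values are zero. Then $p_i\ge q_i$, so $\chi_p=q-2p$ and $\chi_q=p$. Formula (5) becomes
$$\partial\psi/\partial u_i=-2\delta(\beta-\delta)r^{i-1},\qquad \partial\psi/\partial v_i=2\delta r^i .$$
By the choice of $A_x$ and $A_y$, this positive vector $w$ satisfies $\Phi(w)+24(w-c)=0$ for $a_i=A_xr^i$, $b_i=A_yr^i$. Restoring the zero end values changes $\Phi(w)$ by $O(r^m)$, so $w$ solves (6) for data within $O(r^m)$ of $c$. By Lemma 1(a), up to an error of norm $O(r^m)$,
$$\partial E/\partial a_i=-2\delta(\beta-\delta)r^{i-1},\qquad \partial E/\partial b_i=2\delta r^i .$$

The negative-part terms of $G_x$ and $G_y$ have zero gradient at our point. Again up to $O(r^m)$, the derivatives of $G_x$ and $G_y$ vanish at indices not divisible by $N$, and
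$$\partial G_x/\partial a_i=(\nu_x-6\delta^2/r)A_xr^i,\qquad \partial G_y/\partial b_i=(\nu_y-6\delta^2/r)A_yr^i .$$
By the choice of $\nu_x$ and $\nu_y$, these cancel the derivatives of $E$ in (9). Hence $\|\nabla f_0\|=O(r^m)$ at our point.

Strong monotonicity now shows that $\bar z$, padded with zeros, converges in norm to $z^\infty$. It remains to note that
$$\|z^\infty-\Pi_kz^\infty\|\ge r^{\lceil k/N\rceil}\|z^\infty\|,\qquad r\ge\max\{1/2,\;e^{-2\delta}\}.\qquad\square$$

## 4. Lower bound for methods that use derivatives

We hide the coordinates of a chain by a random rotation, as in [5, 24]. We also shift them in the negative direction. The shift grows with $\|z\|$, so that distant calls are no more informative than nearby ones.

**Lemma 4.** *Let $f_0\in\mathcal S(\mu_x',\mu_y',L',\ell')$ be a one-sided chain on $\Re^J\times\Re^J$ with constant $\Lambda$ and saddle point $\bar z$. Suppose*
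$$0<\mu_x<\mu_x'\le2\Lambda,\qquad 0<\mu_y<\mu_y'\le2\Lambda,\qquad 2\Lambda\le L'<L,\qquad \ell'<\ell .$$
*Let $1\le k<J$ and $\eta>0$. Then there are an $n$ and a probability distribution on $C^\infty$ functions $f\in\mathcal S(\mu_x,\mu_y,L,\ell)$ on $\Re^n\times\Re^n$ with the following properties. Their saddle points $z^*$ all have the same norm, which is within $\eta$ of $\|\bar z\|$. The output $\hat z$ of any method that makes $k$ calls satisfies, with probability at least $3/4$,*
$$\|\hat z-z^*\|\ge\|\bar z-\Pi_k\bar z\|-\eta .$$

**Proof:** Let $0<\tau\le1$. Convolve $h$ and $h\circ\Pi_t$ with a smooth probability density supported in $[-\tau,\tau]^{2J}$, and call the results $h^\tau$ and $h^\tau_t$. The function $h_t^\tau$ depends only on coordinates of index at most $t$. By (7), it equals $h^\tau$ wherever all coordinates of index at least $t$ are at most $-\tau$.

Let $U$ be a uniformly distributed $n\times J$ matrix with orthonormal columns $U_1,\dots,U_J$. We let $U$ and $U^T$ act on the $x$ and $y$ parts separately. Put $\rho(z):=\sqrt{1+\|z\|^2}$ and $c(z):=3\tau\rho(z)\mathbf 1$, and define
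$$f(z):=\Lambda(\|x\|^2-\|y\|^2)+h^\tau\big(U^Tz-c(z)\big).\tag{12}$$
Define $f^{[t]}$ in the same way with $h^\tau_t$. It depends on $U$ only through $U_1,\dots,U_t$. Below, constants in $O(\cdot)$ may depend on $f_0$, $\mu_x$ and $\mu_y$, but not on $\tau$, $n$ or $U$.

*The class of $f$.* Let $f_c$ be (12) with $c(z)$ replaced by a constant vector $c$. It is the sum of three functions: an average of translates of $f_0$ in the variables $U^Tz$, an affine function, and $\Lambda(\|x_\perp\|^2-\|y_\perp\|^2)$, where $\perp$ denotes the component orthogonal to the columns of $U$. Hence $f_c\in\mathcal S(\mu_x',\mu_y',L',\ell')$. Moreover,
$$\nabla f(z)=(\nabla f_c)(z)\big|_{c=c(z)}-3\tau\,\big[\mathbf 1^T\nabla h^\tau(U^Tz-c(z))\big]\nabla\rho(z).$$
The bracket has size $O(\rho(z))$ and is $O(1)$-Lipschitz in $z$. Also $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|\le1/\rho$. So the last term is $O(\tau)$-Lipschitz. Since $c(z)$ is $O(\tau)$-Lipschitz and $\nabla f_c$ is $O(1)$-Lipschitz in $c$, we obtain, for all $z,z'$ and with $c=c(z)$,
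$$\nabla f(z)-\nabla f(z')=\nabla f_c(z)-\nabla f_c(z')+O(\tau)\|z-z'\| .$$
All conditions defining $\mathcal S$ are inequalities for such increments. Therefore $f\in\mathcal S(\mu_x,\mu_y,L,\ell)$ when $\tau$ is small enough.

*The saddle point.* We have $\|\nabla f(U\bar z)\|=O(\tau)$, so strong monotonicity gives $\|z^*-U\bar z\|=O(\tau)$. The functions (12) for different $U$ differ by an orthogonal change of variables. Hence $\|z^*\|$ does not depend on $U$.

*The calls.* Fix the random seed of the method. Consider an auxiliary run in which the $t$th call, at $z^t=(x^t,y^t)$, is answered using $f^{[t]}$. Let $z^{k+1}$ be its output. Each $z^t$ depends only on $U_1,\dots,U_{t-1}$. Given these columns, each $U_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-J$. Thus
$$\mathbb E\,\frac{(U_j^Tx^t)^2+(U_j^Ty^t)^2}{\rho(z^t)^2}\le\frac1{n-J}.$$
Take $n\ge J+4J^2/\tau^2$. By Markov's inequality and a union bound, with probability at least $3/4$,
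$$(U_j^Tx^t)^2+(U_j^Ty^t)^2\le\tau^2\rho(z^t)^2\qquad\text{for all }t\le k+1,\ t\le j\le J.\tag{13}$$

Assume (13). The coordinates of $U^Tz^t-c(z^t)$ of index at least $t$ are then at most $-2\tau$, so $f=f^{[t]}$ near $z^t$. By induction on $t$, the true run coincides with the auxiliary run, and $\hat z=z^{k+1}$.

Project $\hat z-z^*$ onto the columns $U_j$ with $j>k$. By (13),
$$\|\hat z-z^*\|\ge\|\bar z-\Pi_k\bar z\|-O(\tau)-\sqrt J\,\tau\big(1+\|z^*\|+\|\hat z-z^*\|\big).$$
Choosing $\tau$ small completes the proof. □

**Theorem 1.** *Let $0<\mu_x\le\mu_y\le L/80$ and $0<\ell\le L$, and let $T$ be given by (3). For each $k\ge1$ there are an $n$ and a probability distribution on $C^\infty$ functions $f\in\mathcal S(\mu_x,\mu_y,L,\ell)$ on $\Re^n\times\Re^n$, whose saddle points $z^*$ have a common nonzero norm, such that the output $\hat z$ of any method that makes $k$ calls satisfies*
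$$\|\hat z-z^*\|\ge\tfrac14e^{-2000k/T}\|z^*\|$$
*with probability at least $3/4$.*

**Proof:** Multiplying $f$ by a positive constant scales all four parameters and leaves $T$ and $z^*$ unchanged. We distinguish two cases.

Suppose first that $\mu_y\le\ell/1600$. Scale so that $\ell=200$, which gives $\mu_y\le1/8$. Let $N:=\lfloor\sqrt{L/\ell}\rfloor\ge1$, so that $172N^2<L$. By (8) and Lemma 2, the function (9) satisfies the hypotheses of Lemma 4. Taking $m$ large in Lemma 3 and then $\eta$ small, we obtain with probability at least $3/4$
$$\|\hat z-z^*\|\ge\tfrac14e^{-2\delta k/N}\|z^*\| .\tag{14}$$
Here $\delta=400\sqrt{\mu_x\mu_y}/\ell$ and $N\ge\frac12\sqrt{L/\ell}$. The first term of $T$ is at most $1/40$ of the second. Hence $2\delta/N\le1640/T$.

Suppose next that $\mu_y>\ell/1600$, so that $T\le41\sqrt{L/\mu_x}$. Now a one-sided version of the classical chain [18] suffices. Scale so that $L=20$, which gives $\mu_y\le1/4$. Put
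$$\delta:=\sqrt{\mu_x},\qquad r:=1-\delta,\qquad \nu:=2\delta^2/r\in[2\mu_x,1],\qquad \Lambda:=4+\nu/2 .$$
With $x_0=1$ and $x_{J+1}=0$, let
$$f_0(x,y):=\sum_{j=0}^J\big[(x_j-x_{j+1})^2+(x_j+x_{j+1})_-^2\big]+\frac\nu2\|x\|^2-\Lambda\|y\|^2 .$$
This function lies in $\mathcal S(\nu,8,17,0)$. It is a one-sided chain, since $h=2-\sum_j(x_j+x_{j+1})_+^2$. Its gradient at $x_j=r^j$, $y=0$ has norm $O(r^J)$. As in Lemma 3, (11) holds with $N=1$ as $J\to\infty$. Lemma 4 then gives (14) with $N=1$, and $2\delta=2\sqrt{20\mu_x/L}\le400/T$. □

**Note 1.** A method started at the origin that achieves $\|\hat z-z^*\|\le\epsilon\|z^*\|$ with probability at least $1/2$ on every problem of the class therefore needs at least $(T/2000)\ln(1/(4\epsilon))$ calls.

**Note 2.** The mappings associated with $\mathcal S(\mu,\mu,L/2,\ell/2)$ lie in $\mathcal V(\mu,L,\ell)$. For $0<\mu\le L/160$, $0<\ell\le L$ and $\epsilon\le1/8$, this gives the lower bound $\Omega((\sqrt{L/\mu}+\sqrt{L\ell}/\mu)\ln(1/\epsilon))$ for the latter class. Thus evaluating Jacobians cannot replace the splitting that underlies (1).

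## 5. Derivative-free methods attaining the bound

We now match the lower bound, on any closed convex feasible set for VI and on any product of such sets for saddle problems. The methods combine known devices, which are credited where they are used. Constants in $O(\cdot)$ are absolute in this section. The number of projections is always of the same order as the number of evaluations of $F$.

We begin with the case where $\ell$ is small compared with $\mu$. Here the accelerated gradient scheme of Auslender and Teboulle [3] works even though $F$ need not be a gradient.

**Algorithm 1.** *Given $z\in\Re^n$, put $z^0=w^0=\mathrm{Proj}_X[z]$. Let $\alpha_k:=k/(2L)$, $\Gamma_k:=k(k+1)/(4L)$ and $\theta_k:=\alpha_k/\Gamma_k$.*

**Iteration $k$.** *Compute*
$$c^k=(1-\theta_k)z^{k-1}+\theta_kw^{k-1},\qquad w^k=\mathrm{Proj}_X[w^{k-1}-\alpha_kF(c^k)],\qquad z^k=(1-\theta_k)z^{k-1}+\theta_kw^k .$$
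*Stop at the first $K$ with $\mu\Gamma_K\ge8$.*

**Lemma 5.** *If $F\in\mathcal V(\mu,L,\ell)$ with $\mu>0$ and $\ell\le\mu/200$, then $K\le7\sqrt{L/\mu}$ and $\|z^K-z^*\|\le\frac12\|z-z^*\|$.*

**Proof:** The bound on $K$ follows from its definition. Since $L\ge\mu$, we also have $K\ge6$, and so $\mu\Gamma_K<8(K+1)/(K-1)<12$.

Let $I(u,v):=\int_0^1F(u+t(v-u))^T(v-u)\,dt$. Monotonicity and Lipschitz continuity give
$$F(u)^T(v-u)\le I(u,v)\le F(u)^T(v-u)+\tfrac L2\|v-u\|^2 .\tag{15}$$
Stokes' theorem on a triangle gives
$$|I(u,v)+I(v,w)+I(w,u)|\le\ell\,\|v-u\|\,\|w-u\| .\tag{16}$$
(For nonsmooth $F$, mollify and pass to the limit.) Put $P(u):=I(z^*,u)$. Strong monotonicity and the definition of $z^*$ give $P(u)\ge\frac\mu2\|u-z^*\|^2$ on $X$.

Using (15), then $L\alpha_k^2\le\Gamma_k$, and then the projection inequality, we obtain
$$\begin{aligned}
\Gamma_kI(c^k,z^k)-\Gamma_{k-1}I(c^k,z^{k-1})-\alpha_kI(c^k,z^*)
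&\le\alpha_kF(c^k)^T(w^k-z^*)+\tfrac12\|w^k-w^{k-1}\|^2\\
&\le\tfrac12\|w^{k-1}-z^*\|^2-\tfrac12\|w^k-z^*\|^2 .
\end{aligned}$$
Let $R:=\max_{k\le K}\|w^k-z^*\|$. All $c^k$ and $z^k$ lie within $R$ of $z^*$. By (16), $I(c^k,v)$ differs from $P(v)-P(c^k)$ by at most $\ell R\|v-c^k\|$, and the two are equal for $v=z^*$. Both $\Gamma_k\|z^k-c^k\|$ and $\Gamma_{k-1}\|z^{k-1}-c^k\|$ are at most $2\alpha_kR$. Summing over the iterations therefore gives
$$\Gamma_kP(z^k)+\tfrac12\|w^k-z^*\|^2\le\tfrac12\|z-z^*\|^2+4\ell\Gamma_KR^2,\qquad 0\le k\le K .$$
Since $4\ell\Gamma_K\le1/4$, this implies $R^2\le2\|z-z^*\|^2$. It then implies $\mu\Gamma_K\|z^K-z^*\|^2\le2\|z-z^*\|^2$, which proves the lemma. □

Call $(\tilde z,v)$ a *$\lambda$-proximal pair for $F$ at $z$* if
$$\tilde z\in X,\qquad v\in F(\tilde z)+N_X(\tilde z),\qquad \|v+\lambda(\tilde z-z)\|\le\tfrac\lambda3\|\tilde z-z\| .\tag{17}$$
This is the relative error criterion of Solodov and Svaiter [20]. We meet it by the recursive regularization of [1, 12].

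**Lemma 6.** *Let $\lambda>0$ and $B\ge0$. Suppose that, for every $\lambda'\ge\lambda$ and every mapping in $\mathcal V(\lambda',L+\lambda',\ell)$, the distance from any given point to the solution can be halved with $O(1+\sqrt{L/\lambda'}+B/\lambda')$ evaluations. Then, for $F\in\mathcal V(0,L,\ell)$, a $\lambda$-proximal pair at any $z$ can be computed with $O(1+\sqrt{L/\lambda}+B/\lambda)$ evaluations.*

**Proof:** Let $\theta:=2^{-7}$, and let $M\ge0$ be the least integer with $2^M\lambda\ge L$. Put $z^{-1}:=z$ and
$$F_0:=F+\lambda(\cdot-z),\qquad F_j:=F_{j-1}+2^{j-1}\lambda(\cdot-z^{j-1}),\quad 1\le j\le M.$$
Then $F_j\in\mathcal V(2^j\lambda,L+2^j\lambda,\ell)$. Let $s^j$ solve the VI for $F_j$. Obtain $z^j$ from $z^{j-1}$ by seven halvings, so that $\|z^j-s^j\|\le\theta\|z^{j-1}-s^j\|$. Summing over $j=0,\dots,M$ gives the stated cost.

For $j\ge1$, monotonicity of $F_{j-1}+N_X$ gives $(z^{j-1}-s^j)^T(s^j-s^{j-1})\ge0$. Hence $\|z^{j-1}-s^j\|\le\|z^{j-1}-s^{j-1}\|$. With $d:=\|z-s^0\|$, it follows that
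$$\|z^j-s^j\|\le\theta^{j+1}d\quad(j\ge0),\qquad \|z^j-z^{j-1}\|\le2\theta^jd\quad(j\ge1).$$

The number $H:=2^{M+1}\lambda$ is a Lipschitz constant of $F_M$. Put
$$\tilde z:=\mathrm{Proj}_X[z^M-F_M(z^M)/H],\qquad \omega:=H(z^M-\tilde z)-F_M(z^M)\in N_X(\tilde z),$$
and $v:=F(\tilde z)+\omega$. Nonexpansiveness of the projection gives $\|\tilde z-z^M\|\le3\theta^{M+1}d$. Therefore
$$\|F_M(\tilde z)+\omega\|\le2H\|\tilde z-z^M\|\le12\lambda\theta d,\qquad \|\tilde z-z^{j-1}\|\le4\theta^jd\quad(1\le j\le M+1).$$
Consequently,
$$\|v+\lambda(\tilde z-z)\|\le12\lambda\theta d+\sum_{j=1}^M2^{j-1}\lambda\cdot4\theta^jd\le20\lambda\theta d .$$
On the other hand, $\|\tilde z-z\|\ge d-\|\tilde z-z^0\|-\|z^0-s^0\|\ge(1-5\theta)d$. Since $60\theta\le1-5\theta$, (17) holds. □

The outer iteration is the hybrid proximal extragradient step of [20].

**Algorithm 2.** *Choose $z^0\in\Re^n$ and put $\lambda:=\mu+200\ell$.*

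**Iteration $k$.** *Compute a $\lambda$-proximal pair $(\tilde z,v)$ at $z^{k-1}$ by Lemma 6, using Algorithm 1 for the halvings. Put $z^k:=z^{k-1}-v/\lambda$.*

**Theorem 2.** *Let $F\in\mathcal V(\mu,L,\ell)$ with $\mu>0$ and $\ell\le L$, and let $0<\epsilon\le1/2$. Algorithm 2 achieves $\|z^k-z^*\|\le\epsilon\|z^0-z^*\|$ with*
$$O\Big(\big(\sqrt{L/\mu}+\sqrt{L\ell}/\mu\big)\ln(1/\epsilon)\Big)$$
*evaluations of $F$.*

**Proof:** By Lemma 5, the hypothesis of Lemma 6 holds with $B=0$. Since $\lambda\le201L$, one iteration costs $O(\sqrt{L/\lambda})$ evaluations.

By (17), $\|z^k-\tilde z\|\le\frac13\|z^{k-1}-\tilde z\|$. Hence
$$\begin{aligned}
\|z^{k-1}-z^*\|^2-\|z^k-z^*\|^2&=\tfrac2\lambda v^T(\tilde z-z^*)+\|z^{k-1}-\tilde z\|^2-\|z^k-\tilde z\|^2\\
&\ge\tfrac{2\mu}\lambda\|\tilde z-z^*\|^2+8\|z^k-\tilde z\|^2\ \ge\ \tfrac\mu\lambda\|z^k-z^*\|^2 .
\end{aligned}$$
So $O((\lambda/\mu)\ln(1/\epsilon))$ iterations suffice. The total cost is $O((\sqrt{L\lambda}/\mu)\ln(1/\epsilon))$. □

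**Note 3.** By Theorem 2, the hypothesis of Lemma 6 holds for every $\lambda>0$ with $B=\sqrt{L\ell}$. Thus, for $F\in\mathcal V(0,L,\ell)$ with $\ell\le L$, a $\lambda$-proximal pair costs $O(1+\sqrt{L/\lambda}+\sqrt{L\ell}/\lambda)$ evaluations.

For saddle problems with unequal moduli we add one more loop. It applies the accelerated proximal extragradient scheme of Monteiro and Svaiter [16] to the partial conjugate reformulation of Kovalev and Gasnikov [10].

**Theorem 3.** *Let $f\in\mathcal S(\mu_x,\mu_y,L,\ell)$ with $0<\mu_x\le\mu_y$ and $\ell\le L$, and let $X=X_1\times X_2$. For $0<\epsilon\le1/2$, a deterministic method reduces the distance from any given point to the saddle point on $X$ by a factor $\epsilon$ with $O(T\ln(1/\epsilon))$ evaluations of $F$.*

**Proof:** Scale $f$ so that $\mu_y=1$. Define
$$P(x,y):=\sup_{y'\in X_2}\Big\{f(x,y')+\tfrac12\|y'-y\|^2\Big\}\quad\text{for }x\in X_1,$$
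and $P:=+\infty$ otherwise. This function is strongly convex in $(x,y)$ with modulus $\mu_x$. For $x\in X_1$ we have $P(x,y)\ge f(x,y^*)\ge f(z^*)$, and strong concavity gives $P(z^*)=f(z^*)$. So $z^*$ minimizes $P$.

We first show how to compute, for any $z=(x,y)$, a point $p$ and a vector $\xi$ with
$$\xi\in\partial P(p),\qquad \xi^T(z-p)\ge\tfrac12\|\xi\|^2 .\tag{18}$$
The mapping $z'\mapsto F(z')+(\frac12(x'-x),\,-(y'-y))$ lies in $\mathcal V(0,3L,\ell)$. By Note 3, a $\frac12$-proximal pair for it at $z$ costs $O(\sqrt L+\sqrt{L\ell})$ evaluations. This pair provides $\tilde z=(\tilde x,\tilde y)\in X$ and $(v_x,v_y)\in F(\tilde z)+N_X(\tilde z)$ such that
$$(e_x,e_y):=\big(v_x+\tilde x-x,\;v_y-\tfrac12(\tilde y-y)\big)$$
has norm at most $\frac16\|\tilde z-z\|$. Put
$$p:=(\tilde x,\;\tilde y-v_y),\qquad \xi:=(v_x,-v_y).$$

The expression maximized in $P(p)$ is concave in $y'$. Its gradient at $\tilde y$ is $\nabla_yf(\tilde z)+v_y\in N_{X_2}(\tilde y)$, so the supremum is attained at $\tilde y$. It follows that $\xi\in\partial P(p)$. Furthermore,
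$$\xi+p-z=(e_x,-2e_y),\qquad p-z=\big(\tilde x-x,\;\tfrac12(\tilde y-y)-e_y\big).$$
Hence $\|\xi+p-z\|\le\frac13\|\tilde z-z\|\le\|p-z\|$. Squaring gives (18).

Now let $\alpha_k:=k/2$ and $\Gamma_k:=k(k+1)/4$, and let $p^0=w^0$ be the given point. For $k\ge1$, put
$$c^k:=(\Gamma_{k-1}p^{k-1}+\alpha_kw^{k-1})/\Gamma_k ,$$
compute $(p^k,\xi^k)$ satisfying (18) at $z=c^k$, and put $w^k:=w^{k-1}-\alpha_k\xi^k$. Write $\Delta_k:=\Gamma_k(P(p^k)-P(z^*))$ and $\Delta_0:=0$. Convexity, (18) and $\alpha_k^2\le\Gamma_k$ give
$$\Delta_k-\Delta_{k-1}\le\Gamma_k(\xi^k)^T(p^k-c^k)+\alpha_k(\xi^k)^T(w^{k-1}-z^*)\le\tfrac12\|w^{k-1}-z^*\|^2-\tfrac12\|w^k-z^*\|^2 .$$
Thus $\mu_x\Gamma_k\|p^k-z^*\|^2\le\|p^0-z^*\|^2$, and $\lceil4/\sqrt{\mu_x}\rceil$ steps halve the distance. They cost $O((\sqrt L+\sqrt{L\ell})/\sqrt{\mu_x})=O(T)$ evaluations. Restarting $\lceil\log_2(1/\epsilon)\rceil$ times completes the proof. □

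## 6. Monotone problems with bounded feasible set

We return to the setting of [21] and measure accuracy by the gap function $g$.

**Theorem 4.** *Let $0<\ell\le L$ and $D>0$.*

*(a) If $F\in\mathcal V(0,L,\ell)$ and $X$ has diameter at most $D$, then for every $\epsilon>0$ a deterministic derivative-free method finds $\tilde z\in X$ with $g(\tilde z)\le\epsilon$ using*
$$O\big(1+\sqrt{LD^2/\epsilon}+\sqrt{L\ell}\,D^2/\epsilon\big)$$
*evaluations of $F$.*

*(b) There is an absolute constant $c>0$ with the following property. For every $k\ge1$ there are a product $X$ of two Euclidean balls, of diameter $D$, and a probability distribution on $C^\infty$ convex–concave functions with $F\in\mathcal V(0,L,\ell)$, such that the output $\hat z\in X$ of any method that makes $k$ calls satisfies*
$$g(\hat z)\ \ge\ \max_{(x,y)\in X}\{f(\hat x,y)-f(x,\hat y)\}\ \ge\ cD^2\Big(\frac L{k^2}+\frac{\sqrt{L\ell}}k\Big)$$
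*with probability at least $3/4$.*

**Proof:** (a) Take $\lambda:=\epsilon/(2D^2)$ and any $z\in X$, and compute a $\lambda$-proximal pair $(\tilde z,v)$ at $z$. Note 3 gives the cost. By (17), $\|v\|\le\frac43\lambda D$. Since $v-F(\tilde z)\in N_X(\tilde z)$, we get $g(\tilde z)\le D\|v\|\le\epsilon$.

(b) Let $K:=2000k$ and
$$\mu:=\tfrac12\max\{L/K^2,\ \sqrt{L\ell}/K\}.$$
Apply Theorem 1 to $\mathcal S(\mu,\mu,L/2,\ell/2)$. Its hypotheses hold, and the corresponding $T$ is at least $K$.

Replacing $f$ by $t^2f(\cdot/t)$ preserves the class, so we may assume $\|z^*\|=R:=D/\sqrt8$. Let $X$ be the product of two balls of radius $R$ centered at the origin. It has diameter $D$, contains $z^*$, and does not depend on the random function.

The first inequality in (b) follows from convexity in $x$ and concavity in $y$. For the second, with probability at least $3/4$,
$$f(\hat x,y^*)-f(x^*,\hat y)\ge\frac\mu2\|\hat z-z^*\|^2\ge\frac{\mu R^2}{32e^2}.\qquad\square$$

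The best dimension-free gap guarantee after $k$ evaluations is therefore of order $D^2(L/k^2+\sqrt{L\ell}/k)$. The lower bound covers every method that obtains its information from pointwise values and derivatives, including descent on a D-gap function with any rule for adjusting its parameters. Within $\mathcal V(0,L,\ell)$, no such method improves on the best derivative-free method by more than an absolute constant factor in the worst case.
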